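# WORST-CASE COMPLEXITY OF POTENTIAL REDUCTION WITH DECREASING CENTERING FOR LINEAR AND CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liang, Ma and Qian proved global convergence of a feasible potential-reduction algorithm that divides its centering parameter by ten after each step of length at least one. We study the number of iterations needed, in exact arithmetic, to reduce the duality gap by a small factor $\varepsilon=e^{-L}$. With the published parameters and a perfectly centered start, at least $\varepsilon^{-1/10}$ iterations are needed on some convex quadratic programs with three nonnegative variables, one further constraint and $O(L)$-bit data. If the standard Armijo test is used in the line search, the worst case from a centered start in bounded dimension is $\exp\Theta(\sqrt L)$ for linear programs and $\exp\Theta(L)$ for convex quadratic programs. With that test and any nonincreasing schedule $\bar\sigma_j\in(0,1/2]$ of centering values, the iteration count is polynomial if and only if $1/\bar\sigma_j$ is polynomially bounded in $j$.

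**Key words:** potential-reduction algorithm, convex quadratic programming, centering parameter, iteration complexity, lower bounds

## INTRODUCTION

The subject of this paper is the problem

$$\min f(x)=\tfrac12x^TQx+c^Tx\quad\text{s.t. } Ax\le b,\ x\ge0, \tag{1}$$

where $A$ is $m\times n$ and $Q$ is symmetric positive semidefinite. It is a convex quadratic program (QP), and a linear program (LP) when $Q=0$.

Potential reduction began with Karmarkar (1984). Its primal-dual form uses the function of Tanabe (1988) and Todd and Ye (1990). Kojima et al. (1991b) showed that a suitable fixed centering parameter gives the same polynomial bound for LP and convex QP. Kojima et al. (1991a), Monteiro (1994) and Wang et al. (1996) proved global convergence for more flexible schemes. Mizuno and Nagasawa (1993) obtained a polynomial method without centering by a special choice of potential and step.

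Fast local convergence is usually obtained by sending the centering parameter to zero (Zhang et al., 1992). Zhang and Tapia (1993) combined this with polynomiality by restricting the iterates to a neighborhood of the central path. Liang et al. (2001) proposed a simpler method, with no neighborhood. It backtracks on the potential and divides the centering parameter by ten whenever the step length is at least one. They proved global convergence and reported between 5 and 12 iterations on each test problem, but gave no iteration bound.

We ask how fast the centering parameter can be decreased in such a method without losing polynomiality. Let $\varepsilon$ be the required relative reduction of the gap, and let $L=\log(1/\varepsilon)$. There are three main results.

1. The algorithm as published needs at least $\varepsilon^{-1/10}$ iterations on some QPs with $n=3$, $m=1$, $O(L)$-bit data and a centered start (Theorem 5).
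2. Suppose its line-search test is replaced by the standard Armijo test. Over centered starts and problems with $n+m$ at most any fixed number $\ge4$, the worst case is then $\exp\Theta(\sqrt L)$ for LP and $\exp\Theta(L)$ for QP (Theorems 1, 3 and 5).
3. With the Armijo test, a nonincreasing schedule of centering values in $(0,1/2]$ gives a polynomial iteration bound exactly when it decays at most polynomially (Theorem 4). Such schedules can still converge superlinearly when the primal-dual solution is unique and strictly complementary (Theorem 2).

Theorem 6 explains the change of test. With the published test, real data and uncentered starts, no schedule gives a polynomial bound.

Earlier lower bounds are of a different kind. Those of Todd and Ye (1996) and Bertsimas and Luo (1997) are polynomial in size. Allamigeon et al. (2018; 2022) obtained bounds exponential in the dimension for path-following methods, but their data have exponentially many bits. Cartis (2009) showed that a Mehrotra-type corrector method can fail to converge. In Theorems 3 and 5 below, the method converges, the dimension is four and the start is on the central path. For the published schedule, the iteration count is nevertheless superpolynomial in the input length.

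Throughout, $e$ is the vector of ones, $\|\cdot\|$ is the Euclidean norm and $\circ$ is the componentwise product. Quotients of vectors are componentwise, logarithms are natural and arithmetic is exact.

## THE POTENTIAL-REDUCTION ALGORITHM WITH A CENTERING SCHEDULE

For $z=(x,y)$ let $u=Qx+c+A^Ty$ and $v=b-Ax$. Put

$$N=n+m,\quad \xi=(x,v),\quad s=(u,y),\quad w=\xi\circ s,\quad g=e^Tw,\quad \mu=g/N.$$

The optimality conditions of (1) are

$$\xi\ge0,\qquad s\ge0,\qquad g=0. \tag{2}$$

We assume that $\Omega^0=\{z:\xi>0,\ s>0\}$ is nonempty. Fix $q\ge1$ and let $\gamma=N+q$. The potential function on $\Omega^0$ is

$$p(z)=\gamma\log g-\sum_i\log w_i=q\log\mu+\Phi+\gamma\log N,\qquad \Phi=\sum_i\log\frac{\mu}{w_i}\ge0. \tag{3}$$

A point is *centered* if $w=\mu e$, that is, if $\Phi=0$. We also use

$$E=\sum_i\frac\mu{w_i}-N=\sum_i\Big(\frac{\mu}{w_i}+\frac{w_i}{\mu}-2\Big)\ge0.$$

For a centering parameter $\sigma$, the direction $d$ and the changes $\Delta\xi,\Delta s$ that it induces are defined by

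$$s\circ\Delta\xi+\xi\circ\Delta s=\sigma\mu e-w. \tag{4}$$

This system has a unique solution (Liang et al., 2001, Theorem 1). We call $\sigma\mu$ the *target*. Along $d$,

$$g(z+\lambda d)=(1-\lambda(1-\sigma))g+\lambda^2\Delta\xi^T\Delta s,\qquad \Delta\xi^T\Delta s=\Delta x^TQ\Delta x\ge0. \tag{5}$$

Differentiating (3) gives $\nabla p(z)^Td=-D$, where $D=q(1-\sigma)+\sigma E$. We consider two acceptance tests:

$$p(z+\lambda d)-p(z)\le-\tfrac12\lambda q(1-\sigma), \tag{6}$$

$$p(z+\lambda d)-p(z)\le-\tfrac12\lambda D. \tag{7}$$

We call (6) the *published test*. Inequality (7) is the standard *Armijo test*, and it implies (6). A *schedule* is a sequence $\frac12\ge\bar\sigma_0\ge\bar\sigma_1\ge\cdots$ of positive numbers.

**ALGORITHM PR**

1. Choose a schedule, one of the two tests, $z^0\in\Omega^0$ and $\varepsilon\in(0,1)$. Set $k=j=0$.
2. Compute $d^k$ from (4) with $\sigma=\sigma_k=\bar\sigma_j$.
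3. Let $\lambda_k$ be the first of $2,1,\frac12,\frac14,\dots$ for which $z^k+\lambda_kd^k$ lies in $\Omega^0$ and passes the test. This point is $z^{k+1}$.
4. Stop if $\mu_{k+1}\le\varepsilon\mu_0$. Otherwise increase $j$ by one if $\lambda_k\ge1$, increase $k$ by one, and return to Step 2.

A step is *long* if $\lambda_k\ge1$. The method run by Liang et al. (2001) has $q=10$, $\bar\sigma_j=\frac12 10^{-j}$ and test (6). Their stopping rule is absolute, which only rescales $\varepsilon$.

Write

$$\pi=\Delta\xi/\xi,\qquad \chi=\Delta s/s,\qquad h=\pi+\chi=\sigma\mu e/w-e,\qquad S^2=\|\pi\|^2+\|\chi\|^2.$$

The first lemma adapts the usual estimate for this potential (Kojima et al., 1991a; 1991b).

**Lemma 1** With test (7), every step decreases $p$ by at least $\sigma/(64N)$. With either test, every step decreases $p$ by at least $\exp(-2\Phi)/(1000N^2)$, and every long step decreases it by at least $q/4$.

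**Proof** From (4),

$$\sum_i\frac{w_i}{\mu}(\pi_i^2+\chi_i^2)+\frac{2\Delta\xi^T\Delta s}{\mu}=\sum_i\frac{w_i}\mu h_i^2=\sigma^2E+(1-\sigma)^2N.$$

Also $\mu/w_i\le E+2$. Hence

$$S^2+\gamma\,\Delta\xi^T\Delta s/g\le B:=(\sigma^2E+N)(E+3+q).$$

If $\lambda\le1/(2\sqrt B)$, the step stays in $\Omega^0$. We use $\log(1+t)\le t$ on the gap, and $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$ on the coordinates. This gives

$$p(z+\lambda d)-p(z)\le-\lambda D+\lambda^2B.$$

Both tests therefore hold if also $\lambda\le D/(2B)$. So the accepted step satisfies

$$\lambda\ge\min\{D/(4B),\ 1/(4\sqrt B)\}. \tag{8}$$

Since $D\ge q/2+\sigma E$, we have $\sigma^2E+N\le2ND$ and $E+3+q\le4D/\sigma$. Thus $D^2/B\ge\sigma/(8N)$. Together with (7) and (8), this gives the first claim.

Next, $\Phi=\sum_i(w_i/\mu-1-\log(w_i/\mu))$ is a sum of nonnegative terms, so $\mu/w_i\le \exp(\Phi+1)$. It follows that $B\le4qN^2\exp(2\Phi+2)$. By (8), $\lambda\ge1/(8B)$. By (6), the decrease is at least $q\lambda/4$. The other two claims follow. ∎

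The second lemma limits the steps that any descent method can take when the centering is weak.

**Lemma 2** Let $\Gamma\ge1$ and suppose $\sigma\mu\le\Gamma w_i$ for all $i$. If $0<\lambda\le2$, $z+\lambda d\in\Omega^0$ and $p(z+\lambda d)\le p(z)$, then

$$\lambda S^2\le4\gamma+4N(\Gamma+2)^2.$$

**Proof** We have $|h_i|\le\Gamma$. If $\lambda>\frac12$, feasibility gives $\pi_i,\chi_i>-2$. Then $|\pi_i|,|\chi_i|\le\Gamma+2$, and the claim follows.

Let $\lambda\le\frac12$. By (5), $\gamma\log g$ decreases by at most $2\gamma\lambda$. The product $w_i$ is multiplied by $1+\lambda h_i+\lambda^2\pi_i\chi_i$, and $2\pi^T\chi=\|h\|^2-S^2$. Therefore

$$0\ge p(z+\lambda d)-p(z)\ge-2\gamma\lambda-\lambda e^Th+\tfrac12\lambda^2(S^2-\|h\|^2).$$

Hence $\lambda S^2\le4\gamma+2N\Gamma+N\Gamma^2/2$. ∎

## CONVERGENCE

Let $K$ be the number of iterations performed. Put

$$P=qL+\Phi(z^0),\qquad J(\varepsilon)=\max\{j\ge0:\ \bar\sigma_0\cdots\bar\sigma_{j-1}>\varepsilon\}.$$

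**Theorem 1**

(a) With either test, $K\le1+1000N^2P\exp(2P)$.

(b) With test (7), $K\le1+64NP/\bar\sigma_{\lfloor4P/q\rfloor}$.

(c) With test (7) and $Q=0$, $K\le1+64NP/\bar\sigma_{J(\varepsilon)}$.

**Proof** As long as $\mu_k>\varepsilon\mu_0$, (3) gives

$$0\le p(z^0)-p(z^k)<P-\Phi(z^k).$$

So both $\Phi(z^k)$ and the total decrease are less than $P$. Lemma 1 now gives (a). It also shows that at most $4P/q$ of the first $k$ steps are long, which gives (b).

If $Q=0$, then by (5) no step increases $\mu$, and a long step multiplies it by at most the current $\sigma$. Hence at most $J(\varepsilon)$ of the first $k$ steps are long. This gives (c). ∎

**Theorem 2** Use test (7) and $\bar\sigma_j=(j+2)^{-a}$, where $a\ge1$. Then

$$K\le1+64NP(4P/q+2)^a.$$

Suppose also that (2) has a unique solution $z^*$, that $\xi^*+s^*>0$, and that the algorithm is run without stopping. Then $\lambda_k=1$ for all large $k$, and $\mu_{k+1}/\mu_k=(1+o(1))k^{-a}$.

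**Proof** The bound is Theorem 1(b).

Either infinitely many steps are long or $\sigma_k$ is eventually constant. In both cases Lemma 1 gives $p(z^k)\to-\infty$, so $\mu_k\to0$. After $j$ long steps, $\mu_k=O(\exp(-j/4))$. Hence $\mu_k/\sigma_k\to0$ in both cases.

The inequality $(\xi-\xi^0)^T(s-s^0)\ge0$ gives $\xi^Ts^0+s^T\xi^0\le g+g_0$. So the iterates are bounded, and they converge to $z^*$. The matrix of (4) is nonsingular at $z^*$: by strict complementarity, a small move along a null vector would give a second solution of (2). Thus $d=O(\mu)$, and

$$w(z+\lambda d)=(1-\lambda)w+\lambda\sigma\mu e+O(\lambda^2\mu^2). \tag{9}$$

Along any subsequence on which $w/\mu\to e$, the unit step is eventually feasible and changes $p$ by $q\log\sigma+o(1)$, while $D=q(1-\sigma)+o(1)$. Since $\log\sigma\le-(1-\sigma)$, the unit step eventually passes (7).

Suppose only finitely many steps are long. Then eventually $\sigma$ is constant and $\lambda_k\le\frac12$. By (5) and $\mu_k\to0$, we have $\sum\lambda_k=\infty$. By (5) and (9),

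$$\|w^{k+1}/\mu_{k+1}-e\|\le(1-\lambda_k\sigma)\|w^k/\mu_k-e\|+O(\lambda_k\mu_k).$$

So $w^k/\mu_k\to e$, and another long step occurs. This is a contradiction.

Hence $\sigma_k\to0$. By (9), the step $2$ is eventually infeasible, and each late unit step produces $w/\mu=e+o(1)$. Each late unit step is therefore followed by another one. The rate follows from (9). ∎

## WORST-CASE PROBLEMS

It is convenient to write a problem as $\min\{F(\xi):\xi\in e+V,\ \xi\ge0\}$, where $V$ is a subspace. To recover the form (1), take as $x$ some coordinates that parametrize $e+V$, and take the others as the slacks $v$. The equation defining $u$ becomes $s\in\nabla F(\xi)+V^\perp$.

Our examples use two blocks, with small parameters $\tau>0$ and $0<\kappa\le\frac12$. In both, $\hat a=e-\tau\hat c$.

The *linear block* has $\xi\in R^4$, $\hat c=(-1,-1,2,0)$ and $\hat b=(\kappa,-\kappa,0,1)$:

$$\min\ \tau\hat c^T\xi\quad\text{s.t. }\hat a^T(\xi-e)=0,\quad \hat b^T(\xi-e)=0,\quad \xi\ge0. \tag{10}$$

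The *quadratic block* has $\xi\in R^3$, $\hat c=(-1,-1,2)$ and $\hat b=(\kappa,-\kappa,1)$:

$$\min\ \tau\hat c^T\xi+\tfrac12\tau\big(\hat b^T(\xi-e)\big)^2\quad\text{s.t. }\hat a^T(\xi-e)=0,\quad \xi\ge0. \tag{11}$$

In both cases we take $x=(\xi_1,\xi_2)$. The dual equations are

$$s=\tau\hat c+\nu\hat a+\nu'\hat b. \tag{12}$$

Here $\nu$ is free. The number $\nu'$ is free in (10) and equals $\tau\hat b^T(\xi-e)$ in (11). The pair $\xi=s=e$ satisfies all these equations.

The plan is as follows. While the target is much larger than $\tau$, unit steps are accepted and $\sigma$ decreases. One last unit step then makes $s_1$ and $s_2$ very small, and too little centering remains to repair them.

Call a pair that satisfies the equations of a block *aligned at level* $\ell\in(0,1]$ if

$$\|\xi-e\|\le3\tau/\ell,\qquad \|s-\ell e\|\le3\tau.$$

**Lemma 3** Let $(\xi,s)$ be aligned at level $\ell$, and let $\delta=\tau/\ell$ be below a suitable absolute constant. Then the unit Newton step with target $t\in(0,\ell/2]$ gives a pair aligned at level $t$, with

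$$\xi^+=e+O(\delta),\qquad s^+=te+(1-t)\tau\hat c+O(\tau\delta). \tag{13}$$

The mean of the new products $\xi_i^+s_i^+$ is at least $t$ and equals $t+O(\tau\delta^2)$. All implied constants are absolute.

**Proof** Let $\Pi$ be the orthogonal projection on $V$. Since $\Pi\hat a=0$, we have $\Pi e=\tau\Pi\hat c$. Also $\hat a^T\hat c=-6\tau$, and in (10) we have $\hat b^T\hat c=0$ with $\hat a,\hat b$ uniformly independent. So $\Pi\hat c=\hat c+O(\tau)$. By (12),

$$\Pi s=\tau\Pi\hat c+\tau G(\xi-e),$$

where $G=0$ for (10) and $G=\Pi\hat b\hat b^T\Pi$ for (11). The new pair satisfies the same equation.

Let $H=\operatorname{diag}(s_i/(\ell\xi_i))=I+O(\delta)$. The Newton equation reads $s^+=te/\xi-\ell H\Delta\xi$. Projecting it on $V$ gives

$$(\Pi H+\delta G)\Delta\xi=(t/\ell)\,\Pi(e/\xi)-\delta\Pi\hat c-\delta G(\xi-e).$$

The operator on the left is $I+O(\delta)$ on $V$. Moreover, $\Pi(e/\xi)=\tau\Pi\hat c-(\xi-e)+O(\delta^2)$ and $\tau\le\delta$. Therefore

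$$\Delta\xi=-(t/\ell)(\xi-e)-(1-t)\delta\hat c+O(\delta^2).$$

Substitution gives (13). Since $\|\hat c\|=\sqrt6<3$, for small $\delta$ we get $\|s^+-te\|\le3\tau$ and $\|\xi^+-e\|\le6\delta\le3\tau/t$.

Finally, $\xi^+\circ s^+=te+\Delta\xi\circ\Delta s$, and $0\le\Delta\xi^T\Delta s=\tau\Delta\xi^TG\Delta\xi=O(\tau\delta^2)$. ∎

**Lemma 4** Let the problem be (10), or (11) together with one independent nonnegative variable, so that $N=4$. Suppose an iterate satisfies the following conditions.

- Every $\xi_i$ of the block lies in $[\frac12,2]$.
- $s_1,s_2\in[\frac12\kappa^2\tau,\,2\kappa^2\tau]$, and the other $s_i$ of the block lie in $[\frac12\tau,4\tau]$.
- The product belonging to the extra variable, if there is one, lies in $[\frac12\tau,50\tau]$.

Suppose also that $\sigma\le\kappa^2$ from this iterate on, and that $\kappa$ is small enough in terms of $q$. Then $\mu$ stays above $0.6$ times its present value for at least $c_1/\kappa$ steps, where $c_1>0$ depends only on $q$.

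**Proof** Consider any iterate whose coordinates $\xi_i,s_i$ are all within a factor $5/4$ of the given ones. There $\mu=O(\tau)$, so Lemma 2 applies with an absolute constant $\Gamma$.

Let $r$ be the last index of the block. From (12),

$$\Delta s_1-\Delta s_2=2\kappa\,\Delta\nu',\qquad \Delta s_1+\Delta s_2=2(1+\tau)\Delta\nu.$$

Both $\Delta s_1$ and $\Delta s_2$ are $O(\kappa^2\tau S)$. Hence $\Delta\nu$ and $\Delta\nu'$ are $O(\kappa\tau S)$, and $\chi_r=O(\kappa S)$.

The number $\hat b^T\Delta\xi$ is $0$ in (10) and $\Delta\nu'/\tau$ in (11). So

$$\Delta\xi_r=\hat b^T\Delta\xi-\kappa(\Delta\xi_1-\Delta\xi_2)=O(\kappa S),$$

and $\pi_r=O(\kappa S)$. On the other hand,

$$\pi_r+\chi_r=\sigma\mu/w_r-1=-1+O(\kappa^2).$$

It follows that $1/S=O(\kappa)$. Lemma 2 now gives $\lambda S=O(\kappa)$, with a constant depending only on $q$.

Thus each step multiplies each coordinate by $1+O(\kappa)$. For $c_1/\kappa$ steps all coordinates stay within the factor $5/4$, and $(4/5)^2>0.6$. ∎

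**Theorem 3** Let $\omega=\min\{\frac12,\frac q6\}$. There are $c_0,\sigma_*>0$, depending only on $q$, with the following property. Take any schedule and any $J$ with $\bar\sigma_J\le\sigma_*$, and put $t_J=\bar\sigma_0\cdots\bar\sigma_J$. Then there is an LP (1) with $n=m=2$ and rational data of $O(\log(1/t_J))$ bits such that:

- the point $z^0=e$ is centered, with $\mu_0=1$;
- from this point, with either test and any $\varepsilon\le t_J/2$, the algorithm makes $J+1$ unit steps and then at least $c_0\bar\sigma_J^{-\omega}$ further steps.

**Proof** Let $C_1\ge1$ be an absolute constant, to be fixed below. Choose a power of two $\kappa$ and a dyadic rational $\tau$ such that

$$C_1\bar\sigma_J^{\omega}\le\kappa\le2C_1\bar\sigma_J^{\omega},\qquad |t_J/\tau-1-\kappa^2|\le\bar\sigma_J. \tag{14}$$

Since $\bar\sigma_J\ge t_J$, this needs only $O(\log(1/t_J))$ bits. Note that $\kappa^2\ge C_1^2\bar\sigma_J$ and $\tau\le t_J$. We use problem (10), started at $\xi=s=e$. By (5), the step $2$ is never feasible.

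We show by induction that, for $k\le J$, the first $k$ steps are unit steps and iterate $k$ is aligned at level $\mu_k=\bar\sigma_0\cdots\bar\sigma_{k-1}$. For these $k$ we have $\tau/\mu_k\le\bar\sigma_J$.

Let $k<J$. By Lemma 3, the unit step leads to a pair aligned at level $\mu_{k+1}$, and this pair is positive. At both ends of the step, $\Phi$ and $E$ are $O(\bar\sigma_J)$. So $p$ changes by $q\log\bar\sigma_k+O(\bar\sigma_J)$, while $D=q(1-\bar\sigma_k)+O(\bar\sigma_J)$. Both tests hold if $\sigma_*$ is small. This completes the induction.

At iterate $J$, (13) and (14) show that the unit step leads to

$$\xi^+=e+O(\bar\sigma_J),\qquad s^+/\tau=(1+\kappa^2)e+\hat c+O(\bar\sigma_J). \tag{15}$$

The implied constants do not depend on $C_1$. Fix $C_1$ so that the errors are at most $\kappa^2/2$, and then take $\sigma_*$ small. The new point is positive and satisfies the hypotheses of Lemma 4.

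At the new point, $\Phi\le4\log(1/\kappa)+O(1)$. So the step changes $p$ by at most

$$q\log\bar\sigma_J+4\omega\log(1/\bar\sigma_J)+O(1)\le\tfrac q3\log\bar\sigma_J+O(1).$$

Since $D\le q+1$, the step is accepted when $\sigma_*$ is small. Now $\mu=t_J$, and all later centering parameters are at most $\bar\sigma_J\le\kappa^2$. Lemma 4 finishes the proof. ∎

Suppose $\bar\sigma_j\to0$ and $q\ge3$. For small $\varepsilon$, Theorem 3 applies with $J=J(\varepsilon)-2$. Let $K_{LP}$ be the worst count with test (7), over centered starts and LPs with $n+m\le N$, where $N\ge4$. Together with Theorem 1(c), we obtain

$$c_0\,\bar\sigma_{J(\varepsilon)-2}^{-1/2}\ \le\ K_{LP}\ \le\ 1+64NqL\,\bar\sigma_{J(\varepsilon)}^{-1}. \tag{16}$$

For the published schedule, $J(\varepsilon)=\sqrt{2L/\log10}+O(1)$. Up to constant factors, $K_{LP}$ then lies between

$$\exp\!\big(\tfrac12\sqrt{2L\log10}\big)\qquad\text{and}\qquad NL\exp\!\big(\sqrt{2L\log10}\big).$$

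**Theorem 4** Fix $q\ge1$ and a schedule, and use test (7). The following are equivalent.

(a) There is a constant $a$ such that $\bar\sigma_j\ge(j+2)^{-a}$ for all $j$.

(b) On all convex QPs (1), $K$ is bounded by a polynomial in $N$, $L$ and $\Phi(z^0)$.

(c) On LPs with $n=m=2$ and a centered start, $K$ is bounded by a polynomial in $L$ and the bit length of the input.

**Proof** Theorem 1(b) shows that (a) implies (b). Clearly (b) implies (c).

Assume (c). If $\bar\sigma_j$ does not tend to zero, then (a) holds. Otherwise apply Theorem 3 with $J$ large and $\varepsilon=t_J/2$. Both $L$ and the bit length are $O((J+1)\log(1/\bar\sigma_J))$. So, for some constant $C$,

$$\bar\sigma_J^{-\omega}\le C\,(J+1)^C\log^C(1/\bar\sigma_J).$$

For large $J$ the last factor is at most $\bar\sigma_J^{-\omega/2}$. This gives (a). ∎

We now turn to QP. On an LP, a unit step multiplies the gap by $\sigma$, so the schedule cannot advance far before the algorithm stops. On a QP without strict complementarity, Newton steps may reduce the gap only by a constant factor (Monteiro and Wright, 1994). We use one nearly degenerate variable to advance the schedule in this way.

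Let $M$ be a large integer, $\eta=2^{-M}$ and $\zeta=\eta^2/(1-\eta)$. Add to (11) a variable $x_3\ge0$ with cost

$$\tfrac12(1-\eta)x_3^2+\eta x_3.$$

Its dual slack is $u_3=(1-\eta)x_3+\eta$. A unit Newton step with target $t>0$ gives

$$x_3^+=\frac{(1-\eta)x_3^2+t}{u_3+(1-\eta)x_3}>0.$$

It changes the product $W=x_3u_3$ into

$$T(W,t)=t+\frac{(W-t)^2}{4W+\zeta}.$$

We first study a model in which the three products of the block have a common value $\ell_k$. Let $\sigma_k=\frac1210^{-k}$ and $W_0=\ell_0=1$, and define

$$\mu_k=\tfrac14(W_k+3\ell_k),\qquad \ell_{k+1}=t_k=\sigma_k\mu_k,\qquad W_{k+1}=T(W_k,t_k). \tag{17}$$

Put $\rho_k=\mu_{k+1}/\mu_k$. Let $\Phi_k,E_k$ be the values of $\Phi,E$ at $w=(\ell_k,\ell_k,\ell_k,W_k)$.

**Lemma 5** Let $q\ge10$.

(a) For all $k$, we have $\rho_k\le9/16$, $\sigma_kE_k\le0.17$ and

$$q\log\rho_k+\Phi_{k+1}-\Phi_k\le-q/2-0.2 .$$

(b) As $M\to\infty$, there is an index $J=(1+o(1))M$ with

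$$t_J\le2\sigma_J\ell_J,\qquad t_J\le W_{J+1}\le41t_J,\qquad t_J\ge\zeta\sigma_J^4/4 .$$

**Proof** Put

$$\theta_k=\frac{W_k}{4W_k+\zeta}<\frac14,\qquad R_k=\frac{W_k}{\ell_k}\ge1,\qquad \phi_k=\frac{W_k}{4\mu_k}=\frac{R_k}{R_k+3}\in[\tfrac14,1).$$

Then $t_k\le W_k/2$, and

$$\theta_kW_k+t_k/2\le W_{k+1}\le\theta_kW_k+t_k.$$

So $W_k$ and $\theta_k$ decrease, and

$$\theta_k\phi_k+\tfrac78\sigma_k\le\rho_k\le\theta_k\phi_k+\sigma_k,\qquad \tfrac12\le R_{k+1}-\frac{4\theta_k\phi_k}{\sigma_k}\le1. \tag{18}$$

(a) From (18), $\rho_0\le9/16$ and $\rho_k\le0.3$ for $k\ge1$. We have $E_0=0$. For $k\ge1$,

$$\sigma_kE_k\le3\sigma_k\mu_k/\ell_k=0.3\rho_{k-1}\le0.17.$$

Since $\log\rho_k<-\frac12$, it suffices to prove the last inequality of (a) for $q=10$. That is, we need

$$10\log\rho_k+\Phi_{k+1}-\Phi_k\le-5.2. \tag{19}$$

For $k=0$ the left side is at most $10\log\frac9{16}+3\log\frac98<-5.3$.

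Let $k\ge1$. The quantity $\Phi_k=\log(\mu_k/W_k)+3\log(\mu_k/\ell_k)$ increases with $R_k$, while its first term decreases with $R_k$. Also $\mu_k/\ell_k=\rho_{k-1}/\sigma_{k-1}$, and (18) gives $\phi_{k-1}\rho_k\le\rho_{k-1}$. Hence

$$\Phi_{k+1}-\Phi_k\le3\log\max\{1,\,10\rho_k/\rho_{k-1}\}\le3\log(10/\phi_{k-1}).$$

If $\rho_k\le0.19$, the left side of (19) is at most $10\log0.19+3\log40<-5.5$. This covers $k=1$ and $k=2$, because (18) gives $\phi_1\le1/3$ and $\phi_2\le23/32$.

Otherwise $k\ge3$ and $0.19<\rho_k\le0.2505$. Then $\theta_{k-2}\ge\theta_k>0.1895$. By (18), $R_{k-1}\ge4.29$, so $\phi_{k-1}>0.58$. The left side of (19) is at most $10\log0.2505+3\log(10/0.58)<-5.2$.

(b) Let $k_*$ be the first $k\ge1$ with $\theta_k\le\sigma_k$. Fix $C\ge1$. While $W_k\ge C\zeta$, we have $\theta_k\ge1/(4+1/C)\ge\frac15$ and $W_{k+1}\ge W_k/(4+1/C)$. Since $C$ is arbitrary, $k_*\ge(1-o(1))M$.

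For the reverse bound, $\rho_k\le\frac14+\sigma_k$ gives $\mu_k=O(4^{-k})$. So $X_k=8\mu_k/\zeta$ is at most $\frac12$ from an index $M+O(1)$ on. For $1\le k<k_*$ we have $\rho_k\le2\theta_k\le X_k$, and thus $X_{k+1}\le X_k^2$. After $O(\log M)$ more indices, this is incompatible with $\sigma_k<\theta_k\le X_k$. Hence $k_*$ exists and equals $(1+o(1))M$.

Take $J=k_*+1$. By (18), $t_J/\ell_J=\rho_{J-1}/10\le2\sigma_J$. Since $\theta_J\le10\sigma_J$, (18) also gives $1\le R_{J+1}\le41$. Finally, $W_{J-2}>\zeta\theta_{J-2}>\zeta\sigma_{J-2}$ and $\mu_{k+1}\ge\sigma_k\mu_k$. Therefore

$$t_J\ge\sigma_J^3\mu_{J-2}\ge\zeta\sigma_J^4/4.\qquad∎$$

**Theorem 5** Fix $q\ge10$ and let $\bar\sigma_j=\frac1210^{-j}$. For every sufficiently small $\varepsilon$ there is a convex QP (1), with $n=3$, $m=1$ and rational data of $O(L)$ bits, for which $z^0=e$ is centered. From this point, with either test, the algorithm needs at least $\varepsilon^{-1/10}$ iterations.

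**Proof** Let $M=\lceil\log_{10}(1/\varepsilon)/4.8\rceil$, and take $J$ and $t_J$ from Lemma 5. Choose $\kappa$ and $\tau$ by (14), with $\omega=\frac12$ and this $t_J$. The problem is (11) together with $x_3$. Its data have $O(M)$ bits, and the start is $\xi=s=e$.

Unprimed symbols refer to the model (17). Put $\delta_k=\tau/\ell_k$. Then $\delta_k\le2\sigma_J$ for $k\le J$. Also $t_0=\ell_0/2$, while $t_k/\ell_k=\rho_{k-1}/10<1/16$ for $k\ge1$.

For the actual iterates, let $W_k'=x_3u_3$, let $\ell_k'$ be the mean product of the block, and let $t_k'$ be the target. Put $t'_{-1}=1$ and

$$r_k=\max\{|\log(W_k'/W_k)|,\ |\log(\ell_k'/\ell_k)|\}.$$

We claim that, for $k\le J$:

- the first $k$ steps are unit steps;
- the block is aligned at level $t'_{k-1}$;
- $r_k\le\delta_k$.

This holds for $k=0$. Assume it for some $k\le J$. Then $|\log(t_k'/t_k)|\le r_k$. Once the target is given, (4) separates into the block and the variable $x_3$. So Lemma 3 applies to the block.

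*The step 2 is infeasible.* It would replace $s_1$ by $2s_1^+-s_1$. For $k=0$, (13) shows that this is $-\tau+O(\tau^2)<0$. For $k\ge1$ it is at most $2t_k'-t_{k-1}'+9\tau<0$.

*The unit step follows the model.* On $0<t\le W$, both partial derivatives of $T$ are nonnegative, and $WT_W+tT_t\le2T$. So $\log T$ is 2-Lipschitz in $(\log W,\log t)$ for the maximum norm. For $k<J$, this and Lemma 3 show that after the unit step

$$r_{k+1}\le2r_k+O(\delta_k^2\delta_{k+1})\le\delta_{k+1}.$$

Here we used $r_0=0$, and $\delta_{k+1}\ge16\delta_k$ for $k\ge1$.

*The unit step is accepted for $k<J$.* At both ends of the step, all coordinates are positive. Each product agrees with its model value up to a factor $1+O(\sigma_J)$. By Lemma 5(a), $p$ changes by at most $-q/2-0.2+O(\sigma_J)$, while $D/2\le q/2+0.085+O(\sigma_J)$. Both tests hold, and the claim is proved.

*The last unit step.* At $k=J$ we have $t_J'=t_J(1+O(\sigma_J))$. So (15) holds again, and we fix $C_1$ as in Theorem 3. The new product of $x_3$ is $W_{J+1}(1+O(\sigma_J))$, which lies in $[\frac12\tau,50\tau]$. The new point therefore satisfies the hypotheses of Lemma 4.

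This step multiplies $\mu$ by $O(\sigma_J)$, and at the new point $\Phi\le4\log(1/\kappa)+O(1)$. So $p$ changes by at most $(q-2)\log\sigma_J+O(1)$. Since $D\le q+1$, the step is accepted.

The new value of $\mu$ is at least $t_J'$. By Lemma 4, $\mu$ stays above $t_J/2$ for at least

$$c_1/\kappa=10^{(1/2+o(1))M}=\varepsilon^{-1/9.6+o(1)}$$

further steps. By Lemma 5(b), $t_J\ge(4\cdot10^4)^{-(1+o(1))M}$. Since $\log_{10}(4\cdot10^4)<4.8$, we have $t_J/2>\varepsilon$ for small $\varepsilon$. So the algorithm does not stop during any of these steps. ∎

The last example concerns test (6). That test ignores the term $\sigma E$ of the slope, and so it can accept a step that merely permutes the normalized products. Periodic behavior of normalized products was studied for a different primal-dual method by Bruin et al. (2014).

**Theorem 6** Fix any schedule and use test (6). For every sufficiently small $\lambda=2^{-i}$ there is a convex QP, with $n=6$, $m=0$ and real data, and a start with $\Phi(z^0)=O(i)$, from which every step has length $\lambda$. Halving the gap takes at least $2^i$ iterations.

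**Proof** Let $\sigma=\bar\sigma_0$ and $\theta=1-\lambda(1-\sigma)/4$. We seek positive sequences of period three,

$$(\alpha_0,\alpha_1,\alpha_2)=(1,\ \lambda\sigma/24,\ \lambda X),\qquad(\beta_0,\beta_1,\beta_2)=(1,\ Y,\ \lambda Z),$$

such that, with $\mu_0=\frac13\sum_{k=0}^2\alpha_k\beta_k$,

$$\theta(\alpha_{k+1}\beta_k+\alpha_k\beta_{k+1})=(2-\lambda)\alpha_k\beta_k+\lambda\sigma\mu_0,\qquad k=0,1,2. \tag{20}$$

Divide the last two equations by $\lambda$. At $\lambda=0$ the system becomes

$$Y=2,\qquad XY=\sigma Y/12+\sigma/3,\qquad X+Z=\sigma/3.$$

Its solution $(Y,X,Z)=(2,\sigma/4,\sigma/12)$ is positive, and the Jacobian there is nonsingular. The implicit function theorem gives a positive solution of (20) for small $\lambda$.

Define

$$\hat x^k=(\alpha_k,\alpha_{k+1},\alpha_{k+2},\beta_k,\beta_{k+1},\beta_{k+2}),\qquad \hat s^k=(\beta_k,\beta_{k+1},\beta_{k+2},\alpha_k,\alpha_{k+1},\alpha_{k+2}).$$

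Let $\hat X$ and $\hat S$ have these vectors as columns for $k=0,1,2$. The matrix $G=\hat S^T\hat X$ has diagonal entries $6\mu_0$. Summing (20) shows that all its other entries equal $3\mu_0(2-\lambda+\lambda\sigma)/\theta$, which lies in $(0,6\mu_0)$. So $G$ is symmetric positive definite.

Put $Q=\hat SG^{-1}\hat S^T$ and $c=0$. Then $Q$ is positive semidefinite and $Q\hat x^k=\hat s^k$. By (20), $x^k=\theta^k\hat x^k$ is the sequence of Newton steps of length $\lambda$ with parameter $\sigma$.

In each step some coordinate loses more than half its value, so all longer trial steps are infeasible. The value of $\Phi$ is constant and is $O(\log(1/\lambda))$. Hence $p$ changes by $2q\log\theta\le-\frac12\lambda q(1-\sigma)$, and (6) holds. No step is long, so $\sigma$ never changes.

Finally, $\mu_k/\mu_0=\theta^{2k}\ge1-k\lambda/2$. ∎

Table 1 collects the consequences of Theorems 1, 3 and 5 for three schedules.

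**Table 1** Worst-case iteration counts with test (7), $q=10$, a centered start and $n+m\le N$, for fixed $N\ge4$

| Schedule $\bar\sigma_j$ | LP | Convex QP |
|---|---|---|
| $(j+2)^{-a}$, $a\ge1$ | $L^{O(1)}$ | $L^{O(1)}$ |
| $\frac12 10^{-j}$ (published) | $\exp\Theta(\sqrt L)$ | $\exp\Theta(L)$ |
| $2^{-2^j}$ | $\exp\Theta(L)$ | $\exp\Theta(L)$ |

We close with four comments.

1. All lower bounds in Table 1, and the upper bounds $\exp O(L)$, also hold with the published test. In particular, the published algorithm has worst case $\exp\Theta(L)$ on convex QP in this setting. We have not determined the constants in the exponents. Nor have we determined the worst case of the published algorithm on LPs from a centered start, which lies between $\exp\Omega(\sqrt L)$ and $\exp O(L)$.

2. The delay in Theorem 3 is not an effect of a small tolerance. Multiply the objective and $y^0$ by $1/\tau$. The primal iterates are unchanged, and throughout the delay the objective value exceeds the optimum by more than 2.

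3. The proof of Theorem 3 uses only two facts about the centering rule: its values along a run of unit steps are known in advance, and it never increases. So it also covers the rule $\sigma_k=\min\{\frac12,\mu_k\}$, of the type used for quadratic convergence (Zhang et al., 1992). There $t_J=\sigma_J^2$ for $J\ge1$. For $q\ge3$, this gives $\Omega(\varepsilon^{-1/4})$ iterations along a sequence $\varepsilon\to0$.

4. Under test (7), the superpolynomial behavior disappears if lost centering is restored. Suppose $\sigma$ is reset to $\frac12$ after every step shorter than one. By Lemma 1, any two consecutive steps then decrease $p$ by at least $1/(128N)$. Hence $K=O(1+NP)$, however quickly $\sigma$ is reduced after long steps.
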